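# Can Component-wise Multiple-Try Metropolis Outrun the Gibbs Sampler?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The component-wise multiple-try Metropolis (CMTM) sampler of Yang, Levi, Craiu and Rosenthal visits the coordinates in a fixed order, draws $m$ candidates for each, and favours distant ones. We ask whether such a sampler can be faster than the exact Gibbs sampler it replaces, and by how much. For Gaussian targets with a bipartite dependence graph we determine the best worst-case gain, up to universal constants. With weights of the form density times a function of distance, the gain is bounded. With the best weights and independent candidates it is of order $m^{2/5}$. With stratified candidates it is of order $m^2$, and no reversible way of selecting among $m$ random-walk candidates does better. Both gains continue until the relaxation time falls to the square root of that of the Gibbs sampler. They are attained by an explicit weight that uses only a density ratio and a jump length, and the upper bounds extend to a class of non-Gaussian targets. Thus, unlike for reversible chains, the gain from multiple tries can exceed their serial cost.

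## 1 Introduction

Many Markov chain Monte Carlo algorithms update one coordinate at a time. When the full conditional distributions cannot be sampled, the Gibbs step is replaced by a Metropolis–Hastings step, or by the multiple-try Metropolis (MTM) step of Liu, Liang and Wong (2000). The component-wise MTM (CMTM) sampler of Yang, Levi, Craiu and Rosenthal (2016) scans the coordinates in a fixed order. If a coordinate has value $x$ and conditional density $p$, the sampler draws $m$ independent random-walk candidates and selects one using the weights

$$w(y,x)=p(y)\,|y-x|^\alpha. \tag{1.1}$$

Those authors choose $\alpha=2.9$ by simulation, guided by the average squared jump (ASJ) and the autocorrelation time (ACT). They leave open whether dependent candidates would help.

Existing theory suggests modest expectations. Comparisons between Metropolis-within-Gibbs and exact Gibbs sampling control how much is lost in the replacement (Secchi and Zanella, 2025; Gao, Roberts and Wang, 2026; Kwon, Jones and Qin, 2026). Under a random scan, reversible coordinate updates can at most double the spectral gap of the Gibbs sampler. Pozza and Zanella (2024) prove that $m$ proposals improve a reversible chain by a factor of at most $m$, and only polylogarithmically for random-walk proposals on well-conditioned log-concave targets. Caprio, Power and Wang (2025) obtain a similar linear bound for MTM.

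However, a fixed-order sweep is not reversible, and a preference for distant candidates resembles over-relaxation, which can beat the Gibbs sampler (Adler, 1981; Barone and Frigessi, 1990). We therefore ask: *how much faster than the exact Gibbs sampler can a CMTM sampler with $m$ tries be?*

Suppose that the Gibbs sampler relaxes in about $\kappa$ sweeps. Theorem 2 gives the following answer for the worst case over bipartite Gaussian targets of all dimensions. Each entry is both an upper and a lower bound.

| Coordinate update | Best relaxation time, in sweeps |
|---|---|
| Density-times-distance weights, including (1.1) with any $\alpha$ and any scales | $\kappa$ |
| MTM with independent tries and arbitrary weights | $\kappa/m^{2/5}+\sqrt\kappa$ |
| MTM with stratified tries and arbitrary weights | $\kappa/m^{2}+\sqrt\kappa$ |
| Any reversible selection among $m$ random-walk tries | $\kappa/m^{2}+\sqrt\kappa$ |

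With $m\asymp\kappa^{1/4}$ stratified tries, the chain relaxes after $O(\kappa^{3/4})$ density evaluations per coordinate. A single-try sampler needs order $\kappa$.

The closest earlier work is the ordered over-relaxation of Neal (1995). It uses $m$ exact draws from the conditional, and Neal finds, by approximate calculation and simulation, a gain roughly proportional to $m$. He also observes that rejections undo over-relaxation, which is the mechanism behind our exponent $2/5$. Casarin, Craiu and Leisen (2013) suggest over-relaxed proposals within MTM. Ballistic rates for a modified Gibbs sampler in conditionally conjugate models appear in the recent preprint arXiv:2612.45195. Our algorithm borrows stratified tries from Craiu and Lemieux (2007), square-root weights from Gagnon, Maire and Zanella (2023), and the move to a point of equal density from Fodor and Jansen (1994). To our knowledge the rates in the table are new, as is the two-sided formula for the relaxation time on which they rest (Theorem 1).

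The exponents have a simple explanation. The ideal move goes to the mirror image of $x$ across the conditional mode. Missing that point by $h$ conditional standard deviations costs about as much as rejecting with probability $h^2$. Stratified tries can achieve $h\approx1/m$ with almost no rejections. With independent tries, the number that land in a window of width $h$ fluctuates, and MTM rejects with probability about $(mh)^{-1/2}$. The two losses balance at $h^2=m^{-2/5}$.

Section 2 describes the samplers and reduces their relaxation time to a one-dimensional ACT. Section 3 finds how small this ACT can be and proves the main theorem. Section 4 gives two applications, and Section 5 discusses the scope of the results.

## 2 Component-wise multiple-try Metropolis in a fixed order

### 2.1 Algorithm

Let $p$ be the conditional density of the coordinate being updated, and let $x$ be its current value. The offsets $Z=(Z_1,\ldots,Z_m)$ have a joint law that does not depend on $x$, and each $Z_j$ has a symmetric density $q_j$. The weights are nonnegative and satisfy

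$$p(x)\,w_j(y,x)=p(y)\,w_j(x,y). \tag{2.1}$$

This is the family of weights considered by Yang et al. (2016). One MTM update is as follows.

1. Draw $Z$. Set $y_j=x+Z_j$ and $W=\sum_j w_j(y_j,x)$.
2. Select $y=y_s$ with probability $w_s(y_s,x)/W$. If $W=0$, stay at $x$.
3. Draw $Z^*$ from the law of $Z$ conditioned on $Z^*_s=x-y$. Set $W^*=\sum_j w_j(y+Z^*_j,y)$.
4. Move to $y$ with probability $\min(1,W/W^*)$.

The stationary density of a move from $x$ to $y$ through index $s$ is

$$q_s(y-x)\,p(x)\,w_s(y,x)\,E[1/\max(W,W^*)\mid Z_s=y-x].$$

This is symmetric in $x$ and $y$, so the update is $p$-reversible.

More generally, a *rule* assigns to each density $p$ a $p$-reversible kernel, in a way that commutes with translations. We consider three classes of rules with at most $m$ tries. Each is understood to include mixtures of its members with fixed probabilities.

- $\mathcal C_{\rm dist}$ consists of MTM rules with weights $p(y)\lambda_j(|y-x|)$ or $\sqrt{p(y)/p(x)}\,\lambda_j(|y-x|)$, for arbitrary fixed functions $\lambda_j\ge0$. The offsets may be dependent.
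- $\mathcal C_{\rm ind}$ consists of MTM rules with independent offsets and any weights satisfying (2.1).
- $\mathcal C_{\rm all}$ consists of all rules that draw offsets independently of $x$ and then move, by any mechanism, to one of $x,x+Z_1,\ldots,x+Z_m$.

Random walk Metropolis belongs to all three classes, as does the update with weights (1.1).

### 2.2 Targets and measures of efficiency

Split the state into two blocks, $x=(x^{(1)},x^{(2)})\in\mathbf R^d$. We make the following assumption.

**(A1)** The target has density

$$\pi(x)\propto\exp\Big\{-\sum_{k=1}^dU_k(x_k)+\langle x^{(1)},Bx^{(2)}\rangle\Big\},$$

where $B$ has operator norm $\|B\|\le1$, each $U_k$ is twice continuously differentiable, and $1\le U_k''\le1+\eta$ for some $\eta\in[0,1]$.

The *Gaussian case* is $U_k(x)=x^2/2$ with $\|B\|<1$. Every nondegenerate Gaussian distribution with a bipartite conditional independence graph has this form, once its coordinates are centred and measured in conditional standard deviations.

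A sweep updates the coordinates of block 1 one at a time, and then those of block 2. Its Markov operator is $P=P_1P_2$. Let $L^2_0(\pi)$ be the space of square-integrable functions with mean zero. The relaxation time is

$$t_{\rm rel}=\min\{t\ge1:\ \|P^t\|_{L_0^2(\pi)}\le1/2\}.$$

Coordinates within a block are conditionally independent given the other block. The exact Gibbs sweep is therefore $\Pi_1\Pi_2$, where $\Pi_1=E[\,\cdot\mid X^{(2)}]$ and $\Pi_2=E[\,\cdot\mid X^{(1)}]$. Put

$$\rho=\|\Pi_1\Pi_2\|_{L^2_0(\pi)},\qquad \kappa=\frac1{1-\rho^2},$$

and assume that $\kappa<\infty$. Since $\|(\Pi_1\Pi_2)^t\|=\rho^{2t-1}$, the Gibbs sampler has $\kappa/2\le t_{\rm rel}\le3\kappa$.

For a $p$-reversible kernel $K$ on the line, let $v$ be the identity function standardized to have mean 0 and variance 1 under $p$. The ACT and the absolute spectral gap of $K$ are

$$\tau(K)=\langle v,(I+K)(I-K)^{-1}v\rangle,\qquad \gamma(K)=1-\|K\|_{L_0^2(p)}.$$

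The ACT is defined through the spectral measure of $v$ and may be infinite. The spectral theorem gives $\tau(K)\ge\gamma(K)/2$.

In the Gaussian case every full conditional is a translate of $N(0,1)$, so a rule is described by its kernel $K$ for $N(0,1)$. We write $T(K,\kappa)$ for the supremum of $t_{\rm rel}$ over these Gaussian targets, in all dimensions and with the given $\kappa$, when $K$ is used at every coordinate.

### 2.3 The ACT determines the relaxation time

We first show that a slowly relaxing function of one block is nearly linear over the range of a conditional distribution.

Let $\mathcal H_i=\Pi_iL_0^2(\pi)$. On the external direct sum $\mathcal H_1\oplus\mathcal H_2$, let $J$ act as $\Pi_2$ on $\mathcal H_1$ and as $\Pi_1$ on $\mathcal H_2$. Then $J$ is self-adjoint, exchanges the two summands, and has norm $\rho$. Set $\Delta=I-J^2$, so that $\Delta\ge1/\kappa$. For $g\in\mathcal H_{3-i}$, the function $h=(I-\Pi_i)g$ satisfies

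$$\|h\|^2=\langle g,\Delta g\rangle. \tag{2.2}$$

For $k$ in block $i$, let $V_k$ be $X_k$ standardized conditionally on the other block. Let $h_1$ be the orthogonal projection of $h$ onto the functions $\sum_kc_kV_k$, where the $c_k$ depend only on the other block. Put $h_2=h-h_1$.

**Lemma 1.** *Under (A1), $\|h_2\|\le\|\Delta g\|$.*

*Proof.* Take $i=1$. By density we may assume that $g$ is bounded. Differentiating under the integral gives

$$\nabla Jg=B^T\,{\rm Cov}(X^{(1)},g\mid X^{(2)}).$$

A density $e^{-U}$ with $\nabla^2U\ge I$ satisfies ${\rm Var}(f)\le E|\nabla f|^2$ (Brascamp and Lieb, 1976). This applies to the conditional law of either block. In particular ${\rm Var}(X_k\mid X^{(2)})\le1$, and so

$$\|h_1\|^2=E\sum_k\frac{{\rm Cov}(X_k,g\mid X^{(2)})^2}{{\rm Var}(X_k\mid X^{(2)})}\ge E|\nabla Jg|^2\ge E\,{\rm Var}(Jg\mid X^{(1)}).$$

The last quantity equals $\langle Jg,\Delta Jg\rangle=\langle g,\Delta g\rangle-\|\Delta g\|^2$. Subtracting from (2.2) proves the lemma. ∎

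*Remark.* Keeping the factor $\|B\|^2$ in this argument gives $\Delta J^2\le\|B\|^2\Delta$. Since $\pi$ has a positive density, $\Delta$ is injective, and hence $\rho\le\|B\|$. In the Gaussian case, linear functions show that $\rho=\|B\|$.

**Theorem 1.**

*(i) Assume (A1). Suppose that every coordinate update is reversible, with ACT at most $\tau$ and absolute gap at least $\gamma>0$, for all values of the other coordinates. Then*

$$t_{\rm rel}\le40\,(\kappa\tau+1/\gamma).$$

*(ii) For every kernel $K$ that is reversible for $N(0,1)$, and every $\kappa\ge1$,*

$$\frac16\Big(\kappa\tau(K)+\frac1{\gamma(K)}\Big)\le T(K,\kappa)\le40\Big(\kappa\tau(K)+\frac1{\gamma(K)}\Big).$$

The proof of (i) adds a cross term to the $L^2$ energy. This device comes from hypocoercivity theory (Dolbeault, Mouhot and Schmeiser, 2015). Lemma 1 takes the place of the elliptic regularity estimates used there and by Cao, Lu and Wang (2023).

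*Proof of (i).* Put $\Lambda=\kappa\tau+1/\gamma$. Since $\tau\ge\gamma/2$,

$$\Lambda\ge\sqrt{2\kappa}. \tag{2.3}$$

Given the other block, $P_i$ is a tensor product of one-dimensional kernels. It is therefore self-adjoint, satisfies $P_i\Pi_i=\Pi_iP_i=\Pi_i$, and has norm at most $1-\gamma$ on the range of $I-\Pi_i$. On that range define $C_i=(I+P_i)(I-P_i)^{-1}$, so that $0\le C_i\le2/\gamma$.

Conditional independence gives $\langle h_1,C_ih_1\rangle\le\tau\|h_1\|^2$. By (2.2), $\|h_1\|^2\le\kappa\|\Delta g\|^2$. Together with Lemma 1, these bounds yield

$$\|C_i^{1/2}h\|\le\big(\sqrt{\kappa\tau}+\sqrt{2/\gamma}\big)\|\Delta g\|\le\sqrt{3\Lambda}\,\|\Delta g\|. \tag{2.4}$$

Read block indices modulo 2. Take $f_0\in L^2_0(\pi)$ of norm 1 and set $f_{t+1}=P_tf_t$, so that $f_{2t}=P^tf_0$. Write $g_t=\Pi_tf_t$ and $r_t=f_t-g_t$. The energy lost at step $t$ is

$$\mathcal E_t=\|f_t\|^2-\|f_{t+1}\|^2=\langle r_t,(I-P_t^2)r_t\rangle\ge\gamma\|r_t\|^2,$$

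and $\sum_t\mathcal E_t\le1$.

For $t\ge1$ define $u_t=\Pi_{t+1}r_t$ and $e_t=\Pi_{t+1}(I+P_t)r_t$. Since $\Pi_{t+1}f_t=g_{t-1}$, we have

$$u_t=g_{t-1}-Jg_t,\qquad g_{t+1}=Jg_t-u_t+e_t,\qquad u_{t+1}=\Delta g_t+Ju_t-Je_t. \tag{2.5}$$

For $g\in\mathcal H_{t+1}$ and $h=(I-\Pi_t)g$,

$$\langle g,u_t\rangle=\langle h,r_t\rangle,\qquad \langle g,e_t\rangle=\langle C_t^{1/2}h,(I-P_t^2)^{1/2}r_t\rangle.$$

By (2.2), (2.4) and duality,

$$\|\Delta^{-1/2}u_t\|\le\|r_t\|,\qquad\|\Delta^{-1}e_t\|\le\sqrt{3\Lambda\mathcal E_t}.$$

The cross term is $\Gamma_t=\langle g_{t-1},\Delta^{-1}u_t\rangle$. It satisfies $|\Gamma_t|\le\sqrt\kappa$, and (2.5) gives

$$\Gamma_{t+1}-\Gamma_t=\|g_t\|^2-\|\Delta^{-1/2}u_t\|^2-\langle Jg_t,\Delta^{-1}e_t\rangle.$$

Consequently

$$\|f_t\|^2=\|g_t\|^2+\|r_t\|^2\le\Gamma_{t+1}-\Gamma_t+2\mathcal E_t/\gamma+\sqrt{3\Lambda\mathcal E_t}.$$

Sum over $1\le t\le N$. Since $\|f_t\|$ is nonincreasing, the Cauchy–Schwarz inequality and (2.3) give

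$$\|f_N\|^2\le\frac{2\sqrt\kappa+2/\gamma}{N}+\sqrt{\frac{3\Lambda}N}\le\frac{(2+\sqrt2)\Lambda}N+\sqrt{\frac{3\Lambda}N}.$$

For $N=2\lceil38\Lambda\rceil$ this is less than $1/4$, which proves (i). ∎

*Proof of (ii).* Only the lower bound remains. Write $\tau=\tau(K)$ and $\gamma=\gamma(K)$. Adding an independent coordinate to a target leaves $\kappa$ unchanged and forces $\|P^t\|\ge(1-\gamma)^t$. Hence $T\ge1/(2\gamma)$. We may thus assume $\gamma>0$, and it suffices to show that $T\ge\kappa\tau/4$.

Take two blocks of size $N$, and let every entry of $B$ equal $\rho/N$. For $h$ of mean zero under $N(0,1)$, define

$$M_i=N^{-1/2}\sum_{k\in\text{block }i}X_k,\qquad\Xi_i(h)=N^{-1/2}\sum_{k\in\text{block }i}h(V_k).$$

Then $P_i\Xi_i(h)=\Xi_i(Kh)$ and $\Xi_i(v)=M_i-\rho M_{3-i}$. The law of $(M_1,M_2)$ is exchangeable and does not depend on $N$.

Now choose $h$ by writing $(I-K)^{-1}v=\beta v+h$, where $\beta=(1+\tau)/2$. Its expansion in normalized Hermite polynomials has the form $h=\sum_{l\ge2}c_lH_l$.

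Let $\tilde V$ be the vector of the $V_k$ in block 1 after an exact Gibbs update of block 2. Then ${\rm Cov}(V,\tilde V)=I-BB^T$. For jointly normal standard variables with correlation $r$, the expectation of $H_l$ of one times $H_{l'}$ of the other is $r^l1\{l=l'\}$. Therefore, as $N\to\infty$,

$$\|\Pi_2\Xi_1(h)\|^2=\sum_{l\ge2}c_l^2\Big[\Big(1-\frac{\rho^2}N\Big)^l+(N-1)\Big(-\frac{\rho^2}N\Big)^l\Big]\longrightarrow\|h\|^2=\|\Xi_1(h)\|^2.$$

It follows that $P_2\Xi_1(h)=\Xi_1(h)+o(1)$ in $L^2$, and likewise with the blocks exchanged.

Consider

$$f=\beta M_1+(\beta-\rho)M_2+\Xi_1(h)+\Xi_2(h).$$

This is $\Xi_1(\beta v+h)+\Xi_2(h)$ plus a multiple of $M_2$. Hence $P_1f=f'+o(1)$, where $f'=f-\Xi_1(v)$. Similarly, $f'$ is $\Xi_2(\beta v+h)+\Xi_1(h)$ plus a multiple of $M_1$, so $P_2f'=f'-\Xi_2(v)+o(1)$. Altogether,

$$P_2P_1f=f-(1-\rho)(M_1+M_2)+o(1).$$

The functions $\Xi_i(h)$ are orthogonal to all linear functions. Projecting $f$ onto $M_1+M_2$ thus gives

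$$\|f\|\ge\tfrac12(2\beta-\rho)\|M_1+M_2\|\ge\tfrac\tau2\|M_1+M_2\|.$$

The operator $P_2P_1$ is a contraction and is the adjoint of $P$. By telescoping,

$$\|P^t\|\ge1-t\,\{2(1-\rho)/\tau+o(1)\},$$

where the $o(1)$ term does not depend on $t$. Hence $T\ge\tau/\{4(1-\rho)\}\ge\kappa\tau/4$. ∎

## 3 Over-relaxed component-wise multiple-try Metropolis

By Theorem 1, a large gain over the Gibbs sampler requires an ACT close to zero. Let $X\sim N(0,1)$, with density $\phi$, and let $X'$ be the result of one update. Define

$$D(K)=E(X+X')^2=2\langle v,(I+K)v\rangle=4-{\rm ASJ}.$$

Since $(1+\lambda)/(1-\lambda)\ge(1+\lambda)/2$ on $[-1,1)$,

$$\tau(K)\ge D(K)/4. \tag{3.1}$$

The quantity $D$ is affine in $K$, so lower bounds for it pass to mixtures. Below, $c$ and $C$ denote positive constants whose values may change from line to line.

### 3.1 Distance weights give only a bounded gain

**Proposition 1.** *If $K\in\mathcal C_{\rm all}$, then $D(K)\ge1/\{2(m+1)^2\}$. If $K\in\mathcal C_{\rm dist}$, then $D(K)\ge\phi(2)/(8e^4)$.*

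*Proof.* With $Z_0=0$, the sum $X+X'$ equals one of the $m+1$ variables $2X+Z_j$. Each has density at most $\phi(0)/2<1/4$. Therefore $P(|X+X'|\le1/(m+1))\le1/2$, which proves the first claim.

For the second claim, fix $0<r\le1/2$ and call the try $y_j$ a *hit* if $|x+y_j|=|2x+Z_j|\le r$. Start the update from $x$ uniform on $[1,2]$. Unless a hit is selected we have $|x+X'|>r$, whether or not the move is accepted. Hence, for any MTM rule,

$$P(\text{no hit is selected})\le\frac{D}{\phi(2)r^2}. \tag{3.2}$$

Condition on $Z$. For the weights defining $\mathcal C_{\rm dist}$, the selection probabilities are proportional to $c_je^{-\beta xZ_j}$. Here $\beta\in\{1/2,1\}$ and the $c_j$ do not depend on $x$.

A hit must have $Z_j\in[-5,-1]$. Let $\bar p_j$ be the selection probabilities at $x=3/2$ when only offsets in this interval compete, with $\bar p_j=0$ if their weights all vanish. For every $x\in[1,2]$, such an index $j$ is selected with probability at most $e^2\bar p_j$. The set of $x$ for which it is a hit has length at most $r$. Thus a hit is selected with probability at most $e^2r$. Taking $r=1/(2e^2)$ in (3.2) finishes the proof. ∎

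### 3.2 What do independent tries cost?

Other weights can select the mirror point accurately. With independent tries, however, the total weight then fluctuates, and this causes rejections. The next lemma holds however unequal the weights are. Fractions with numerator zero are read as zero.

**Lemma 2.** *Let $\xi_1,\ldots,\xi_m$ be independent fair $\{0,1\}$ variables, and let $a_j,b_j\ge0$. For a set $\mathcal J$ of $N$ indices put*

$$W=\sum_j\{a_j\xi_j+b_j(1-\xi_j)\},\qquad A=\sum_{j\in\mathcal J}a_j\xi_j.$$

*If $E[A/W]\ge63/64$, then for all real numbers $c_s$,*

$$\sum_{s\in\mathcal J}E\Big|\frac{a_s\xi_s}W-c_sa_s\xi_s\Big|\ge\frac c{\sqrt N}, \tag{3.3}$$

*where $c>0$ is universal.*

*Proof.* Rescale so that $\sum_{j\in\mathcal J}a_j=1$.

Suppose first that $a_i>3/4$ for some $i\in\mathcal J$. Let $W_0$ and $W_1$ be the values of $W$ with $\xi_i$ set to 0 and 1, and let $A_0=A-a_i\xi_i$. The hypothesis gives $E[A_0/W_0]\ge31/32$, while $A_0/W_1\le1/3$. Drop the term $s=i$ from (3.3), average over $\xi_i$, and apply the triangle inequality. The sum is at least

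$$\tfrac12E[A_0/W_0-A_0/W_1]>\tfrac14.$$

Now suppose that $a_j\le3/4$ for all $j\in\mathcal J$. Since $A\le\min(1,W)$, the hypothesis gives $P(W>2)\le1/32$. The law of $W$ is symmetric about its mean, so $EW\le2$. It follows that $W\le\sum_j(a_j+b_j)\le4$ always. Hence

$$\frac1{64}\ge E\Big[1-\frac AW\Big]\ge\frac{E[W-A]}4\ge\frac18\sum_jb_j.$$

Fix $s\in\mathcal J$ with $a_s>0$. We have just shown that $\sum_jb_j\le1/8$, so $\sum_{j\in\mathcal J\setminus\{s\}}(a_j-b_j)\ge1/8$. Condition on $\xi_s=1$, and let $W'$ be an independent copy of $W$. Khintchine's inequality and the Cauchy–Schwarz inequality give

$$2E\Big|\frac1W-c_s\Big|\ge E\Big|\frac1W-\frac1{W'}\Big|\ge\frac{E|W-W'|}{16}\ge c\Big\{\sum_{j\ne s}(a_j-b_j)^2\Big\}^{1/2}\ge\frac c{8\sqrt N}.$$

Multiply by $a_s/2$ and sum over $s$. ∎

**Proposition 2.** *If $K\in\mathcal C_{\rm ind}$, then $D(K)\ge c\,m^{-2/5}$ for a universal $c>0$.*

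*Proof.* Write $y=x+Z_s$, and let $\nu_s$ be the measure

$$\phi(x)\,w_s(y,x)\,dx\,P(dZ)\,P(dZ^*_{-s}).$$

By (2.1), the map $(x,Z_s,Z_{-s},Z^*_{-s})\mapsto(y,-Z_s,Z^*_{-s},Z_{-s})$ preserves $\nu_s$. It also exchanges $W$ and $W^*$.

In stationarity, selecting $s$ and then rejecting has density $(1/W-1/W^*)_+$ with respect to $\nu_s$. A rejection at $|x|\ge1/2$ gives $(X+X')^2\ge1$. Using the symmetry for the negative part, we obtain

$$\sum_s\int_{|x|,|y|\ge1/2}\Big|\frac1W-\frac1{W^*}\Big|\,d\nu_s\le2D. \tag{3.4}$$

Take $r=16\sqrt{D/\phi(2)}$, which is positive by Proposition 1. If $r>1/2$, there is nothing to prove. Otherwise let $x$ be uniform on $[1,2]$, and condition on $x$ and on $|Z_1|,\ldots,|Z_m|$. We are in the setting of Lemma 2, with

$$\xi_j=1\{Z_j<0\},\quad a_j=w_j(x-|Z_j|,x),\quad b_j=w_j(x+|Z_j|,x),\quad\mathcal J=\{j:\big|2x-|Z_j|\big|\le r\}.$$

The ratio $A/W$ is the probability of selecting a hit. By (3.2), its unconditional mean is at least $255/256$. Also $E|\mathcal J|\le mr$. Two applications of Markov's inequality show that, with probability at least $1/2$, the hypothesis of Lemma 2 holds and $|\mathcal J|\le4mr$.

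Condition also on the independent offsets used to form the reference sets. For each $s$, the value of $1/W^*$ on $\{\xi_s=1\}$ is then a constant $c_s$. Every hit has $y\le-1/2$, so (3.3) and (3.4) give

$$\frac{2D}{\phi(2)}\ge\frac c{2\sqrt{4mr}}.$$

Substituting the value of $r$ yields $D^{5/4}\ge cm^{-1/2}$. ∎

### 3.3 The secant CMTM algorithm

We now construct weights that attain these bounds. The mirror point of $x$ can be recognized without knowing the mode: it is where the secant slope of $\log p$ vanishes.

Fix a positive, even Schwartz function $\psi$ with integral 1 whose Fourier transform is supported in $[-1,1]$. One example is a multiple of $\chi^2*\chi^2$, where $\chi\neq0$ is a real, even Schwartz function with Fourier transform supported in $[-1/2,1/2]$.

Let $q$ and $F$ be the density and distribution function of $N(0,\sigma^2)$. For a real parameter $n>0$, the *secant weight* is

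$$w(y,x)=\sqrt{\frac{p(y)}{p(x)}}\;\psi\Big(2n\,q(y-x)\,\frac{\log p(y)-\log p(x)}{y-x}\Big). \tag{3.5}$$

The argument of $\psi$ is symmetric in $x$ and $y$. Hence (2.1) holds for every positive density $p$.

We use one of two designs. *Independent* offsets are i.i.d. $N(0,\sigma^2)$. *Stratified* offsets are

$$Z_j=F^{-1}\big((\zeta+j/m)\bmod1\big),\qquad\zeta\sim{\rm U}[0,1].$$

Each stratified offset is marginally $N(0,\sigma^2)$, and any one of them determines the rest. The reference offsets in step 3 then form another stratified set.

Let $K_0$ be the MTM kernel with weights (3.5). The *secant CMTM* updates a coordinate by $K_0$ with probability $1-\theta$. With probability $\theta$ it takes a random walk Metropolis step with $N(0,1)$ increments. Put $\omega=2$ for stratified tries and $\omega=2/5$ for independent tries. We assume the following tuning.

**(A2)** For some fixed $L\ge10$, we have $10\le\sigma\le L$ and $m^{\omega/2}/L\le n\le m^{\omega/2}$.

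The parameters $\sigma$ and $n$ may differ between coordinates. Thus the conditional scales need only be known up to a constant factor. In the upper bounds below, constants depend only on $L$ and $\psi$.

**Proposition 3.** *Let $p\propto e^{-U}$ with $1\le U''\le1+\eta\le2$. Under (A2),*

$$\|(I+K_0)v\|\le C(m^{-\omega}+\eta).$$

*Proof.* Put $\delta=m^{-\omega}+\eta$. Then $n^{-2}\le C\delta$ and $n\le m$. For independent tries we also have $\sqrt{n/m}\le\delta$.

The left side is at most 2, so we may assume that $n$ is large and $\eta\le1/20$. Translate so that $U(0)=U'(0)=0$, and write $\ell=\sqrt{\log n}$. In Steps 1–3 we fix $|x|\le4\ell$.

*Step 1: the mirror point.* The secant slope

$$g(z)=\frac{U(x+z)-U(x)}z=\int_0^1U'(x+uz)\,du$$

satisfies $1\le2g'\le1+\eta$. It therefore has a unique zero $z^*$, and $2g(z)=(1+\eta_z)(z-z^*)$ with $0\le\eta_z\le\eta$. Let $y^*=x+z^*$. Evaluating at $z=0$ shows that

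$$|x+y^*|\le2\eta|x|.$$

In particular $|y^*|\le1.1|x|$ and $|z^*|\le2.1|x|$. For $y=x+z$, the weight is

$$w=\exp\{-(1+\eta_z)\,z(z-z^*)/4\}\;\psi\big((1+\eta_z)\,nq(z)(z-z^*)\big). \tag{3.6}$$

Call $y$ *near* if $|y-y^*|\le n^{-1/4}$, and *far* otherwise. We claim that

$$(1+|x+y|)\,w\le Cn^{-3}\qquad\text{for all far }y. \tag{3.7}$$

Indeed, $\sqrt{p(y)/p(x)}\le\exp\{(1.05x^2-y^2)/4\}\le n^{4.2}e^{-y^2/4}$. This settles the case $|y|\ge6\ell$. If $|y|<6\ell$, then $|z|\le10\ell$ and so $q(z)\ge cn^{-1/2}$. The argument of $\psi$ then has absolute value at least $cn^{1/4}$, and (3.7) follows from the rapid decay of $\psi$.

*Step 2: expansion near the mirror point.* Define

$$t=n\{F(z)-F(z^*)\},\qquad h=\frac1{nq(z^*)},\qquad\epsilon=(1+|x|)h.$$

Since $\sigma\ge10$,

$$\epsilon^2\le Cn^{-2}e^{x^2/20}\le Cn^{-6/5}.$$

On the near interval $q(z)\asymp q(z^*)$, so $|z-z^*|\asymp h|t|$ and $\epsilon|t|\le C\ell n^{-1/4}$. In the variable $t$, this interval contains $[-cn^{1/4},cn^{1/4}]$.

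As a function of $t$, $z$ satisfies $z'=1/(nq(z))$ and $z''=z\,(z')^2/\sigma^2$. Hence $z''=O(h\epsilon)$ and $z'''=O(h\epsilon^2)$ on the near interval. Taylor's theorem gives

$$\begin{aligned}
z-z^*&=ht+O(h\epsilon t^2),\\
e^{-z(z-z^*)/4}&=1+a_1t+O(\epsilon^2t^2),\\
nq(z)(z-z^*)&=t+a_2t^2+O(\epsilon^2|t|^3),
\end{aligned}$$

where $a_1=-z^*h/4$ and $a_2=-z^*h/(2\sigma^2)$ are both $O(\epsilon)$.

The factors $1+\eta_z$ in (3.6) change the exponential by $O(\eta)$ and the argument of $\psi$ by $O(\eta|t|)$. That argument stays between $t/2$ and $2t$. Since $\psi$ is a Schwartz function, we obtain, for near $y$,

$$w=\psi(t)+a_1t\psi(t)+a_2t^2\psi'(t)+R_1,\qquad(y-y^*)\,w=ht\psi(t)+R_2, \tag{3.8}$$

with $|R_1|+|R_2|\le C(\epsilon^2+\eta)(1+|t|)^{-2}$. Together with (3.7), this also shows that $w\le C$ for all $y$.

*Step 3: the total weight.* Set

$$S=\frac nm\sum_jw(y_j,x),\qquad S_1=\frac nm\sum_{j:\,y_j\text{ near}}(y_j-y^*)\,w(y_j,x).$$

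For stratified tries, the $t$-values of the near tries are exactly the points of a lattice of spacing $a=n/m\le1$ that fall in the near interval. If $f$ is a Schwartz function with Fourier transform supported in $[-1,1]$, Poisson summation gives

$$a\sum_{i\in\mathbf Z}f(t_0+ia)=\int f\qquad\text{for every }t_0.$$

This applies to $\psi$, $t\psi$ and $t^2\psi'$, whose integrals are $1$, $0$ and $0$. Lattice points outside the near interval contribute $O(n^{-2})$, and by (3.7) so do the far tries. Thus (3.8) gives $|S-1|+|S_1|\le C\delta e^{x^2/20}$ for every value of $\zeta$.

Independent tries have the same marginals, so $ES$ and $ES_1$ are unchanged. Since $w\le C$, they satisfy ${\rm Var}\,S\le C(n/m)\,ES\le Cn/m$. For both designs, therefore,

$$\{E(S-1)^2\}^{1/2}+|ES_1|\le C\delta e^{x^2/20}. \tag{3.9}$$

*Step 4: the mean of the next state.* Now let $|x|\le3\ell$. Let $Y$ be the selected try, $X'$ the next state, and $G$ the event that $Y$ is near. Then

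$$E_x[x+X']=E_x[(x+Y)1_G]+E_x[(x-Y)1_{G\cap\{\text{reject}\}}]+E_x[(x+X')1_{G^c}].$$

The first term equals $(x+y^*)P(G)+E[S_1/S]$. Since $|S_1|\le S$, we have $|S_1/S-S_1|\le|S-1|$. By (3.9), this term is $O(\delta e^{x^2/20})$.

For the second term put $S^*=nW^*/m$. The rejection probability is

$$(1-S/S^*)_+\le|S-1|+|S^*-1|.$$

On $G$ we have $|Y|\le1.1|x|+1\le4\ell$, so Step 3 applies at $Y$. For stratified tries, $S^*$ is the sum $S$ at $Y$ for some value of $\zeta$. For independent tries, it differs from a fresh copy of that sum in one summand, and hence by at most $Cn/m$. Since $|x-Y|\le C(1+|x|)$ on $G$, the second term is $O(\delta e^{x^2/10})$.

For the third term, note that $|x+X'|\le(1+2|x|)(1+|x+Y|)$. By (3.7), the event $\{S\ge1/2\}$ contributes at most $C(1+|x|)n^{-2}$. The event $\{S<1/2\}$ has probability at most $C\delta^2e^{x^2/10}$ by (3.9), and we bound its contribution by the Cauchy–Schwarz inequality.

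Combining the three terms,

$$\big(E_x[x+X']\big)^2\le C\delta^2e^{x^2/5}\,\{1+E_x(x+X')^2\},\qquad|x|\le3\ell. \tag{3.10}$$

*Step 5: integration.* Let $X\sim p$, so that $X'\sim p$ as well. Since $p(x)\le Ce^{-x^2/2}$, both $Ee^{2X^2/5}$ and every fixed moment of $X+X'$ are bounded. By the Cauchy–Schwarz inequality, the right side of (3.10) has mean $O(\delta^2)$.

Also $P(|X|>3\ell)\le Cn^{-9/2}$. Hölder's inequality with exponents $9$ and $9/8$ then gives $E[(X+X')^2;\,|X|>3\ell]\le Cn^{-4}$.

Hence $x\mapsto E_x[x+X']$ has $L^2(p)$ norm $O(\delta)$. Centring this function and dividing by the standard deviation of $p$ gives $(I+K_0)v$. That standard deviation is bounded below because $p\le C$, and the proof is complete. ∎

### 3.4 Convergence of secant CMTM

We can now prove the main result.

**Theorem 2.** *Let $\omega=2$ for stratified tries and $\omega=2/5$ for independent tries.*

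*(i) Assume (A1) and (A2). If $\min(1,m^{-\omega}+\eta)\le\theta\le1$, the secant CMTM has $t_{\rm rel}\le C(\kappa\theta+1/\theta)$. In particular, the choice $\theta=\min(1,m^{-\omega}+\eta+\kappa^{-1/2})$ gives*

$$t_{\rm rel}\le C\Big(\frac\kappa{m^\omega}+\kappa\eta+\sqrt\kappa\Big).$$

*The constant depends only on $L$ and $\psi$, and not on the dimension.*

*(ii) For all $m\ge1$ and $\kappa\ge1$, with universal implied constants,*

$$\inf_{K\in\mathcal C_{\rm dist}}T(K,\kappa)\asymp\kappa,\qquad
\inf_{K\in\mathcal C_{\rm ind}}T(K,\kappa)\asymp\frac\kappa{m^{2/5}}+\sqrt\kappa,\qquad
\inf_{K\in\mathcal C_{\rm all}}T(K,\kappa)\asymp\frac\kappa{m^2}+\sqrt\kappa.$$

*Proof.* We use one known fact. For densities $e^{-U}$ on the line with $1\le U''\le2$, random walk Metropolis with $N(0,1)$ increments is a positive operator (Baxendale, 2005), and its spectral gap is at least a universal constant (Andrieu, Lee, Power and Wang, 2024, Theorem 1).

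The secant update $K$ therefore has $\gamma(K)\ge c\theta$. By Proposition 3, $\|(I+K)v\|\le C\theta$. The identity $(1+\lambda)/(1-\lambda)=(1+\lambda)^2/(1-\lambda^2)$ then gives

$$\tau(K)\le\frac{\|(I+K)v\|^2}{\gamma(K)}\le C\theta.$$

These bounds hold for every full conditional of $\pi$, so (i) follows from Theorem 1(i).

For (ii), Theorem 1(ii), (2.3) and (3.1) give

$$T(K,\kappa)\ge c\,\{\kappa D(K)+\sqrt\kappa\}.$$

Propositions 1 and 2 now supply the three lower bounds. The first upper bound follows by applying Theorem 1 to random walk Metropolis, for which $\tau\le2/\gamma\le C$. The other two follow from (i) with $\eta=0$, $L=10$ and a fixed $\psi$. ∎

*Remark.* The speed-up of order $m^2$ does not contradict Pozza and Zanella (2024). Their bound applies to each coordinate update, but not to the non-reversible sweep. The extra tries help by reducing the ACT of an update, rather than by enlarging its spectral gap.

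*Remark.* An MTM update costs at most $2m$ density evaluations. Since $m(\kappa/m^2+\sqrt\kappa)\ge2\kappa^{3/4}$, the best worst-case cost for a rule that evaluates all its tries is of order $\kappa^{3/4}$ per coordinate. Stratified tries attain it at $m\asymp\kappa^{1/4}$. For MTM with independent tries the cost is at least of order $\kappa m^{3/5}$, so their gain is useful only with parallel evaluation.

## 4 Applications

### 4.1 Variance Components Model

Consider the one-way model used as an example by Yang et al. (2016), here with the variances held fixed and a flat prior on the overall mean $\mu$. Each batch has $N$ observations:

$$y_{ij}\sim N(\mu_i,\sigma_e^2),\qquad\mu_i\sim N(\mu,\sigma_b^2).$$

Take the batch means as one block and $\mu$ as the other. The posterior is Gaussian, with $\|B\|^2=\sigma_e^2/(\sigma_e^2+N\sigma_b^2)$. Therefore

$$\kappa=1+\frac{\sigma_e^2}{N\sigma_b^2},$$

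and the Gibbs sampler is slow when the batch effects are weak. For $m\le\kappa^{1/4}$ and $\theta=m^{-2}$, the stratified secant CMTM relaxes in $O(\kappa/m^2)$ sweeps, for any number of batches.

The targets used for the lower bound in Theorem 1 are of the same kind. Up to centring, scaling and a change of sign, they are posteriors of balanced models with two crossed random factors.

### 4.2 A non-Gaussian path distribution

Let $u_0=u_{d+1}=0$, and consider a discretized Brownian bridge in a potential:

$$\pi(u)\propto\exp\Big\{-\frac{d+1}2\sum_{k=0}^d(u_{k+1}-u_k)^2-\frac1{d+1}\sum_{k=1}^dV(u_k)\Big\}.$$

Here $V$ is twice continuously differentiable, with $0\le V''\le M$ for a fixed $M$. Put $x_k=\sqrt{2(d+1)}\,u_k$, and scan the odd sites before the even ones. For large $d$, (A1) holds with $\eta=M/\{2(d+1)^2\}$ and $1-\|B\|\asymp d^{-2}$.

The remark after Lemma 1 gives $\kappa=O(d^2)$. For the reverse bound, let $g=\langle e,X^{(1)}\rangle$, where $e$ is a leading unit left singular vector of $B$. Then ${\rm Var}(g\mid X^{(2)})\le1$, so (2.2) and the Cramér–Rao inequality give

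$$\kappa\ge{\rm Var}(g)\ge\frac{1+\eta}{(1+\eta)^2-\|B\|^2}\asymp d^2.$$

Exact Gibbs sampling therefore needs order $d^2$ sweeps. By Theorem 2, the stratified secant CMTM with $m\asymp\sqrt d$ needs $O(d)$ sweeps, and hence $O(d^{3/2})$ density evaluations per coordinate. It uses neither gradients nor draws from the conditionals.

## 5 Conclusion and Discussion

Theorem 1 supports tuning a fixed-order sampler by the ACT of its coordinate updates. On bipartite Gaussian targets, that ACT and the absolute gap determine the worst-case relaxation time up to a universal factor. No exponent in (1.1) can bring the ACT close to zero, but a weight built from the same density ratio and jump length can. Dependence between the tries then changes the best gain from $m^{2/5}$ to $m^2$.

The results have limits. The lower bounds concern the worst case over targets, with one fixed rule used at every standardized coordinate, so particular targets may allow larger gains. They also concern candidates that are placed before the density is evaluated. A sampler that knows the conditional mode, or finds it by a sequential search, can over-relax more cheaply. The upper bounds need a bipartite graph and conditionals of nearly constant curvature, and we have not shown that the term $\kappa\eta$ is necessary. Finally, the constants have not been optimized and we report no simulations, so the value of $\kappa$ at which the secant weights begin to save computing time remains to be determined.

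## References

*Accelerated Gibbs: a dimension-free ballistic sampler for conditionally-conjugate models.* Preprint, arXiv:2612.45195.

Adler, S. L. (1981). Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. *Physical Review D* 23, 2901–2904.

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Annals of Applied Probability* 34, 4022–4071.

Barone, P. and Frigessi, A. (1990). Improving stochastic relaxation for Gaussian random fields. *Probability in the Engineering and Informational Sciences* 4, 369–389.

Baxendale, P. H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Annals of Applied Probability* 15, 700–738.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* 22, 366–389.

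Cao, Y., Lu, J. and Wang, L. (2023). On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Archive for Rational Mechanics and Analysis* 247, 90.

Caprio, R., Power, S. and Wang, A. Q. (2025). Analysis of multiple-try Metropolis via Poincaré inequalities. arXiv:2504.18409.

Casarin, R., Craiu, R. V. and Leisen, F. (2013). Interacting multiple try algorithms with different proposal distributions. *Statistics and Computing* 23, 185–200.

Craiu, R. V. and Lemieux, C. (2007). Acceleration of the multiple-try Metropolis algorithm using antithetic and stratified sampling. *Statistics and Computing* 17, 109–120.

Dolbeault, J., Mouhot, C. and Schmeiser, C. (2015). Hypocoercivity for linear kinetic equations conserving mass. *Transactions of the American Mathematical Society* 367, 3807–3828.

Fodor, Z. and Jansen, K. (1994). Overrelaxation algorithm for coupled gauge-Higgs systems. *Physics Letters B* 331, 119–123.

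Gagnon, P., Maire, F. and Zanella, G. (2023). Improving multiple-try Metropolis with local balancing. *Journal of Machine Learning Research* 24, 1–59.

Gao, M., Roberts, G. O. and Wang, A. Q. (2026). Weak Poincaré inequalities for two-component deterministic-scan Metropolis-within-Gibbs samplers. arXiv:2602.14692.

Kwon, Y., Jones, G. and Qin, Q. (2026). Solidarity of spectral gaps for component-wise Markov chains. arXiv:2604.23229.

Liu, J. S., Liang, F. and Wong, W. H. (2000). The multiple-try method and local optimization in Metropolis sampling. *Journal of the American Statistical Association* 95, 121–134.

Neal, R. M. (1995). Suppressing random walks in Markov chain Monte Carlo using ordered overrelaxation. arXiv:bayes-an/9506004.

Pozza, F. and Zanella, G. (2024). On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.

Secchi, C. and Zanella, G. (2025). Spectral gap of Metropolis-within-Gibbs under log-concavity. arXiv:2509.26175.

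Yang, J., Levi, E., Craiu, R. V. and Rosenthal, J. S. (2016). Adaptive component-wise multiple-try Metropolis sampling. arXiv:1603.03510.
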